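# Measuring Fairness for Continuous Attributes: the Kernel Estimate of Maximal Correlation Breaks Down Above 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the statistic that Mary et al. (2019) proposed for measuring fairness with continuous attributes: the maximal correlation of a Gaussian kernel density estimate with Silverman's bandwidth, together with its $\chi^2$ upper bound. We ask when it converges to the right value. For bivariate Gaussian data with correlation $\rho$, it does so if and only if $|\rho|\le 2/3$. Above this threshold the estimated maximal correlation tends to 1 and the estimated $\chi^2$ tends to infinity. For two $k$-dimensional Gaussian vectors the threshold is $2/(k+2)$, and we settle the critical case. These results follow from a general decomposition: for every law with finite $\chi^2$, the error of the $\chi^2$ estimate is, up to a vanishing term, one explicit sum that can be computed from the data. Subtracting that sum gives a differentiable estimate which is consistent for every joint law, with no assumption on densities, support or tails.

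## 1. Introduction

Demographic parity asks that a prediction $U$ be independent of a sensitive attribute $V$. When both are continuous, Mary et al. (2019) measure the violation by the Hirschfeld-Gebelein-Rényi coefficient (HGR). They compute it by inserting a kernel density estimate (KDE) into the characterization of Witsenhausen (1975), and they train models with the $\chi^2$ divergence of the same KDE as a penalty.

For applications, the appeal of HGR is that it lies in $[0,1]$ and does not change when either variable is reparametrized. A regulator can therefore compare it with a fixed tolerance. This use requires that the reported number approach the true one as the audit sample grows.

Statistically, this is not automatic. Witsenhausen's kernel divides by the marginal densities, and HGR gives a rare event as much weight as a common one. Mary et al. prove consistency for categorical variables. For continuous variables, the usual theory of KDE plug-in estimates assumes densities bounded away from zero (Moon et al., 2017), which excludes Gaussian data.

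Our first contribution is to identify the error without any such assumption. The estimated $\chi^2$ is a sum over pairs of observations. We show that the pairs of distinct observations always give the right limit, so that any failure comes from pairing an observation with itself. This yields corrected estimates with no new hyper-parameter. Under mild regularity of the marginals, it also yields a necessary and sufficient condition for consistency of the original $\chi^2$ estimate.

Our second contribution is to evaluate this condition exactly for Gaussian laws. An observation that is isolated in both coordinates forms its own block of the estimated density, and such a block has maximal correlation close to 1. With Silverman's bandwidth in the plane, these observations appear precisely when $|\rho|>2/3$. The same mechanism affects predictors that are arbitrarily close to fair.

Section 2 defines the estimates and gives the general results. Section 3 proves the Gaussian threshold and discusses earlier work. Section 4 draws consequences for fairness evaluation. Technical proofs are in the appendices.

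## 2. HGR-KDE as a Fairness Criterion

### 2.1. Overview of the Estimator

Let $(U,V)\in\mathbb R^k\times\mathbb R^k$ have law $\pi$ and marginals $\mu,\nu$. HGR is the supremum of the correlation of $f(U)$ and $g(V)$ over square integrable $f,g$ (Rényi, 1959). With $r=d\pi/d(\mu\otimes\nu)$, put
$$\chi^2=\int r^2\,d\mu\,d\nu-1,$$
and put $\chi^2=\infty$ if $r$ does not exist. When $\chi^2<\infty$, the operator with kernel $r$ has singular values $1=\sigma_1\ge\sigma_2\ge\cdots$, with $\mathrm{HGR}=\sigma_2$ and $1+\chi^2=\sum_j\sigma_j^2$ (Witsenhausen, 1975).

We observe $n\ge2$ independent copies $(U_i,V_i)$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^k$, and set
$$K_x(u)=h^{-k}\varphi\Big(\frac{u-x}{h}\Big),\qquad S=\sum_iK_{U_i},\qquad T=\sum_iK_{V_i}.$$
The KDE is $\hat\pi(u,v)=n^{-1}\sum_iK_{U_i}(u)K_{V_i}(v)$, with marginals $\hat\pi_U=S/n$ and $\hat\pi_V=T/n$. We write $p_h=\mathbf E\,\hat\pi_U$.

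**Definition 2.1** (Mary et al., 2019)**.** *Let $\hat Q=\hat\pi/\sqrt{\hat\pi_U\hat\pi_V}$, viewed as an integral operator on $L^2(\mathbb R^k)$. The plug-in estimates are*
$$\widehat{\mathrm{HGR}}=\sigma_2(\hat Q),\qquad \hat\chi^2=\|\hat Q\|^2-1,$$
*where $\|\cdot\|$ is the Hilbert-Schmidt norm.*

Throughout, $h\asymp n^{-\alpha}$ with $0<\alpha<1/(2k)$, so that $h\to0$ and $nh^{2k}\to\infty$. The rule of Silverman (1986) has $\alpha=1/(2k+4)$. For $k=1$ it is $h=n^{-1/6}$. Limits of random quantities are in probability unless stated otherwise. We write $X_n\asymp_Pc_n$ when both $X_n/c_n$ and $c_n/X_n$ are bounded in probability.

**Note on normalization.** Mary et al. normalize the data before smoothing. Suppose that the coordinates are scaled to unit variance and have a finite moment of some order above 2. Appendix C shows that our conclusions in probability then also hold after empirical standardization.

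**Note on integration.** Mary et al. evaluate the integrals on a grid, whereas we study their exact values. A grid confined to a fixed window discards the observations responsible for the failure below. It then targets the law conditioned on that window, whose HGR is in general different.

### 2.2. On the Diagonal Terms of the Estimate

Write $\hat Q=\sum_i\hat Q_i$, where $\hat Q_i(u,v)=K_{U_i}(u)K_{V_i}(v)/\sqrt{S(u)T(v)}$, and define
$$A_{ij}=\int\frac{K_{U_i}K_{U_j}}{S},\qquad B_{ij}=\int\frac{K_{V_i}K_{V_j}}{T}.$$
These are Gram matrices with positive entries, and their rows sum to 1. We have $\langle\hat Q_i,\hat Q_j\rangle=A_{ij}B_{ij}$. Polar decomposition of the maps $e_i\mapsto K_{U_i}/\sqrt S$ and $e_i\mapsto K_{V_i}/\sqrt T$ shows that $\hat Q$ and $A^{1/2}B^{1/2}$ have the same nonzero singular values. Hence
$$\widehat{\mathrm{HGR}}=\sigma_2(A^{1/2}B^{1/2}),\qquad 1+\hat\chi^2=\underbrace{\sum_{i\ne j}A_{ij}B_{ij}}_{O_n}+\underbrace{\sum_iA_{ii}B_{ii}}_{D_n}.\tag{1}$$

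We introduce two corrected estimates:
$$\tilde\chi^2=\hat\chi^2-D_n,\qquad \widetilde{\mathrm{HGR}}=\sigma_2(\hat Q^\omega),$$
where
$$\hat Q^\omega=\sum_i\omega_i\hat Q_i,\qquad \omega_i=\frac{\varepsilon_n}{\varepsilon_n+A_{ii}B_{ii}},\qquad \varepsilon_n=n^{-3/2}h^{-k}.\tag{2}$$

**Theorem 2.2.** *Let $\pi$ be any law on $\mathbb R^k\times\mathbb R^k$.*

*(i) For every $n\ge2$ and every $h>0$, $\mathbf E[1+\tilde\chi^2]\le2(1+\chi^2)$.*

*(ii) $\tilde\chi^2\to\chi^2$, whether $\chi^2$ is finite or not. If it is finite, the convergence also holds in $L^1$.*

*Proof. Step 1: an inequality on the simplex.* Let $s_1,\dots,s_n>0$ sum to 1, and put $\tau=\min(1,2\max_is_i)$. For $i\ne j$ we have $s_i+s_j\le\tau$. Since $1/(2-\tau)\le(1+\tau)/2$,
$$\frac1{(1-s_i)(1-s_j)}=\frac1{2-s_i-s_j}\Big(\frac1{1-s_i}+\frac1{1-s_j}\Big)\le\frac{1+\tau}2\Big(\frac1{1-s_i}+\frac1{1-s_j}\Big).$$
The sum of $s_is_j/(1-s_i)$ over ordered pairs $i\ne j$ equals 1. Therefore
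$$\sum_{i\ne j}\frac{s_is_j}{(1-s_i)(1-s_j)}\le1+\tau.\tag{3}$$

*Step 2: an upper bound in mean.* Assume $\chi^2<\infty$. Put $S_0=\sum_{i\ge3}K_{U_i}$ and
$$a(x,x')=\int\frac{K_xK_{x'}}{K_x+K_{x'}+S_0},\qquad \bar a(x)=\int a(x,x')\,\mu(dx').$$
Define $b,\bar b$ in the same way for $V$. Given observations $3,\dots,n$, the mean of $A_{12}B_{12}$ is the integral of $r(x,y)r(x',y')a(x,x')b(y,y')$ against $(\mu\otimes\nu)^{\otimes2}$. The kernels $a,b$ are symmetric and nonnegative, so $2rr'\le r^2+r'^2$ gives
$$\mathbf E\,O_n\le n(n-1)\int r(x,y)^2\,\mathbf E[\bar a(x)\bar b(y)]\,d\mu\,d\nu.$$
Dropping $K_x$ from the denominator of $a$ yields
$$\bar a(x)\le\int K_xW,\qquad W(u)=\int\frac{K_{x'}(u)}{K_{x'}(u)+S_0(u)}\,\mu(dx').$$
Fix $u$, take $s_i=K_{U_i}(u)/S(u)$, and let $\tau(u)$ be as in Step 1. We use $U_1$ and $U_2$ as the two integration variables in $W(u)^2$:
$$\mathbf E\,W(u)^2=\mathbf E\Big[\frac{s_1}{1-s_2}\cdot\frac{s_2}{1-s_1}\Big]\le\frac{1+\mathbf E\,\tau(u)}{n(n-1)}.$$
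The inequality follows from exchangeability and (3). By Jensen's inequality,
$$n(n-1)\,\mathbf E\,\bar a(x)^2\le1+e_n(x),\qquad e_n(x)=\int K_x(u)\,\mathbf E\,\tau(u)\,du\in[0,1].$$
With $e_n'$ the analogue for $V$, the Cauchy-Schwarz inequality gives
$$\mathbf E\,O_n\le\int r(x,y)^2\sqrt{(1+e_n(x))(1+e_n'(y))}\,d\mu\,d\nu.\tag{4}$$
This proves (i).

The variable $S(u)$ has mean $np_h(u)$ and variance at most $nh^{-k}p_h(u)$. It is below half its mean with probability at most $4/(nh^kp_h(u))$. Otherwise $\tau(u)\le4/(nh^kp_h(u))$. Thus
$$\int e_n\,d\mu=\int p_h\,\mathbf E\,\tau\le\int\min\Big(p_h,\frac8{nh^k}\Big)\to0,$$
because the densities $p_h$ are tight and $nh^k\to\infty$. The same holds for $e_n'$. Dominated convergence in (4) gives $\limsup\mathbf E\,O_n\le1+\chi^2$.

*Step 3: a lower bound in probability.* Now let $\pi$ be arbitrary. By Lemma A.1, $A_{11}B_{11}=O_P((nh^k)^{-2})$. This is $o_P(\varepsilon_n)$, since $\varepsilon_n(nh^k)^2=(nh^{2k})^{1/2}\to\infty$. Hence $\mathbf E(1-\omega_1)\to0$, and by exchangeability $n^{-1}\sum_i(1-\omega_i)\to0$.

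Lemma A.2 then gives $\mathbb P(\|\hat Q^\omega\|^2>c)\to1$ for every $c<1+\chi^2$. On the other hand, $\omega_i^2A_{ii}B_{ii}\le\varepsilon_n$, so
$$\|\hat Q^\omega\|^2\le O_n+n\varepsilon_n=O_n+(nh^{2k})^{-1/2}.\tag{5}$$
Therefore $\mathbb P(O_n>c)\to1$ for every $c<1+\chi^2$. This settles the case $\chi^2=\infty$.

If $c_0=1+\chi^2$ is finite, it follows that $\mathbf E(c_0-O_n)_+\to0$. Together with Step 2,
$$\mathbf E|O_n-c_0|=\mathbf E\,O_n-c_0+2\,\mathbf E(c_0-O_n)_+\to0.\qquad\square$$

**Corollary 2.2.1.** *For every law with $\chi^2<\infty$,*
$$\hat\chi^2=\chi^2+D_n+o_P(1),$$
$$\mathrm{HGR}^2-o_P(1)\le\widehat{\mathrm{HGR}}^2\le\mathrm{HGR}^2+D_n+o_P(1),$$
*and $\widetilde{\mathrm{HGR}}\to\mathrm{HGR}$.*

*Proof.* The first statement is Theorem 2.2(ii). Let $M$ be either $\hat Q$ or $\hat Q^\omega$. Lemma A.2 gives $\sigma_j(M)\ge\sigma_j-o_P(1)$ for each $j$, which provides the lower bounds. For fixed $J$ it also gives
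$$\sigma_2(M)^2\le\|M\|^2-\sum_{j\le J,\ j\ne2}\sigma_j^2+o_P(1).$$
We have $\|\hat Q\|^2=\sum_j\sigma_j^2+D_n+o_P(1)$, and by (5), $\|\hat Q^\omega\|^2\le\sum_j\sigma_j^2+o_P(1)$. Let $J\to\infty$. $\square$

### 2.3. Statistical Consistency of the Plug-in

It remains to decide when $D_n$ vanishes. Call a density $p$ *regular* if it is positive, bounded and continuously differentiable, with $|\nabla p|\le Cp(1+|\log p|)$ for some $C$. Gaussian, logistic and Student densities are regular. For marginal densities $p$ and $q$, put
$$\ell_U=1+nh^kp,\qquad \ell_V=1+nh^kq,\qquad \Delta_n=n\,\mathbf E\Big[\frac1{\ell_U(U)\,\ell_V(V)}\Big].$$
Here $\ell_U(x)$ is the order of the number of observations within one bandwidth of an observation located at $x$.

**Theorem 2.3.** *Suppose that $\chi^2<\infty$ and that the marginals are regular. Then $\hat\chi^2\to\chi^2$ if and only if $\Delta_n\to0$, and in that case $\widehat{\mathrm{HGR}}\to\mathrm{HGR}$. Moreover $\hat\chi^2=O_P(1+\Delta_n)$, and $\hat\chi^2\asymp_P\Delta_n$ whenever $\Delta_n\to\infty$.*

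For $\widehat{\mathrm{HGR}}$ to fail, one observation is enough, provided that it falls in the set
$$E_\delta=\{(x,y):\ nh^kp(x)\le\delta,\ nh^kq(y)\le\delta\}$$
with $\delta$ small.

**Lemma 2.4.** *Suppose that the marginals are regular. For every $\epsilon\in(0,1)$ there is $\delta\in(0,1)$ such that, for all large $n$,*
$$\mathbb P\big(\widehat{\mathrm{HGR}}\ge1-\epsilon\big)\ge(1-\epsilon)\big(1-e^{-n\pi(E_\delta)}\big).$$

Both proofs are in Appendix B.

## 3. The Gaussian Threshold

Let $(U,V)$ be jointly Gaussian, each marginal being $\mathcal N(0,I_k)$. Let $1>\rho=\rho_1\ge\dots\ge\rho_k\ge0$ be the canonical correlations, and let $m$ be the multiplicity of $\rho$. Mehler's expansion (Lancaster, 1957), applied to each canonical pair, gives
$$\mathrm{HGR}=\rho,\qquad 1+\chi^2=\prod_j(1-\rho_j^2)^{-1}<\infty.$$
Set
$$\rho_*=1-2k\alpha,\qquad \Gamma_n=n^{(\rho-\rho_*)/(1+\rho)}\,(\log n)^{(m-3)/2}.$$
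Silverman's rule gives $\rho_*=2/(k+2)$.

**Theorem 3.1.**

*(a) If $\rho<\rho_*$, or if $\rho=\rho_*$ and $m\le2$, then $\widehat{\mathrm{HGR}}\to\rho$ and $\hat\chi^2\to\chi^2$.*

*(b) If $\rho>\rho_*$, or if $\rho=\rho_*$ and $m\ge4$, then $\widehat{\mathrm{HGR}}\to1$ and $\hat\chi^2\asymp_P\Gamma_n\to\infty$.*

*(c) If $\rho=\rho_*$ and $m=3$, neither estimate is consistent, although $\hat\chi^2$ is bounded in probability.*

*In particular, for a bivariate Gaussian with correlation $\rho\in(-1,1)$ and Silverman's bandwidth,*
$$\widehat{\mathrm{HGR}}\ \longrightarrow\ \begin{cases}|\rho|&\text{if }|\rho|\le2/3,\\[2pt]1&\text{if }|\rho|>2/3.\end{cases}$$

*Proof.* Suppose first that $\rho=0$. For every $\gamma\in(0,1)$,
$$\mathbf E[1/\ell_U(U)]\le\int\min\big(\varphi,(nh^k)^{-1}\big)\le(nh^k)^{-\gamma}\int\varphi^{1-\gamma}.$$
By independence $\Delta_n\lesssim n(nh^k)^{-2\gamma}$. This tends to 0 for $\gamma$ close to 1, and Theorem 2.3 applies.

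Now let $\rho>0$. We prove that for each fixed $\delta\in(0,1]$,
$$\Gamma_n\lesssim n\pi(E_\delta)\le4\Delta_n\lesssim\Gamma_n.\tag{6}$$
All three cases then follow from Theorem 2.3 and Lemma 2.4. The middle inequality holds because $\ell_U,\ell_V\le2$ on $E_\delta$.

Put $\theta=1/(1+\rho)\in(1/2,1)$, and define $t>0$ by $e^{t^2/2}=(2\pi)^{-k/2}nh^k$. Then
$$\ell_U(x)=1+e^{(t^2-|x|^2)/2},\qquad t^2\asymp\log n,\qquad \Gamma_n\asymp n\,e^{-\theta t^2}\,t^{m-3}.$$

Rotating $U$ and $V$ separately changes none of the quantities in (6). We may therefore assume that the cross-covariance is $\mathrm{diag}(\rho_j)$. Use the coordinates
$$x=(z+w,\,x'),\qquad y=(z-w,\,y'),\qquad z,w\in\mathbb R^m,\quad x',y'\in\mathbb R^{k-m},$$
and put $R^2=|w|^2+|x'|^2+|y'|^2$. The largest eigenvalue of the joint covariance is $1+\rho$, with eigenspace $\{R=0\}$. So the joint density is a constant times
$$\exp\Big(-\frac\theta2\big(|x|^2+|y|^2\big)-\Psi\Big),$$
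where $\Psi$ is a positive definite quadratic form in $(w,x',y')$.

*Upper bound.* Let $a=|x|^2-t^2$ and $b=|y|^2-t^2$. Considering the two signs of $a$ gives
$$\frac{e^{-\theta|x|^2/2}}{\ell_U(x)}\le e^{-\theta t^2/2}\,e^{-(1-\theta)|a|/2},$$
and likewise for $y$. Moreover,
$$a+b=2(|z|^2-t^2)+2|w|^2+|x'|^2+|y'|^2,\qquad a-b=4\,z\cdot w+|x'|^2-|y'|^2.$$
It follows that
$$|a|+|b|\ge\tfrac12\big(|a+b|+|a-b|\big)\ge\big||z|^2-t^2\big|+|z\cdot w|-2R^2.$$
Choose $0<\gamma\le(1-\theta)/2$ such that $\Psi\ge3\gamma R^2$. Then
$$\Delta_n\lesssim n\,e^{-\theta t^2}\int\exp\Big(-\gamma\big||z|^2-t^2\big|-\gamma|z\cdot w|-\gamma R^2\Big)\,dz\,dw\,dx'\,dy'.$$
The integral of $e^{-\gamma|z\cdot w|-\gamma R^2}$ over $(w,x',y')$ is $O(\min(1,1/|z|))$. The region $|z|\le t/2$ therefore contributes $O(t^me^{-3\gamma t^2/4})$. On its complement, the substitution $v=|z|^2$ bounds the integral by a constant times
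$$\int_{t^2/4}^\infty e^{-\gamma|v-t^2|}\,v^{(m-3)/2}\,dv\lesssim t^{m-3}.$$
Hence $\Delta_n\lesssim\Gamma_n$.

*Lower bound.* Put $s^2=t^2+2\log(1/\delta)+3$ and consider the set
$$\big\{\,\big||z|^2-s^2\big|\le1,\quad|z\cdot w|\le1,\quad R\le1\,\big\}.$$
On this set $|x|^2$ and $|y|^2$ lie in $[s^2-3,s^2+4]$. So the set is contained in $E_\delta$, and the density on it is at least $c_\delta e^{-\theta t^2}$. The constraint on $z$ defines a shell of volume $\asymp t^{m-2}$. For each such $z$, the other two constraints leave a volume $\asymp1/t$. Thus $\pi(E_\delta)\gtrsim e^{-\theta t^2}t^{m-3}$, which completes (6). $\square$

### 3.1. State of the Art

Nonparametric estimation of HGR goes back at least to Breiman & Friedman (1985). Consistency is known for methods that regularize the operator itself. Dauxois & Nkiet (1998) work with approximations of nonlinear canonical analysis. Fukumizu et al. (2007; 2008) add a ridge penalty in a reproducing kernel space, under compactness or Hilbert-Schmidt assumptions. These results do not cover Definition 2.1, whose denominators are unregularized. Michaeli et al. (2016) use a related density-based construction, and Grari et al. (2019) compare HGR-KDE empirically with neural estimates.

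For KDE plug-in estimates of general mutual informations, Moon et al. (2017) obtain rates for smooth densities that have bounded support and are bounded below. Theorem 2.2 gives no rate but needs none of these assumptions. Theorem 3.1 shows that, for Definition 2.1, smoothness and Gaussian tails are not enough even for consistency. Gao et al. (2015) show that nearest-neighbor estimates of mutual information are too small under strong dependence until the sample is very large. The failure here is of another kind: the estimate is too large, and stays so as the sample grows.

Several of our ingredients are known. Small, nearly disconnected pieces of a data set are a familiar source of spurious eigenvalues (Zhang & Rohe, 2018), and Buja (1990) discusses artifacts of maximal correlation methods. The exponent $2/(1+\rho)$ of the Gaussian joint tail is classical (Ledford & Tawn, 1996). The matrices $A$ and $B$ are close to the bi-stochastic kernels of Coifman & Hirn (2013). Deleting diagonal terms is a standard device for quadratic functionals (Hall & Marron, 1987), and our use of exchangeability is in the spirit of Stone (1977). Lemma A.2 is a weighted form of lower semicontinuity, which is known for HGR (Chang & Chen, 2024).

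To our knowledge, the distribution-free bound (4), the resulting decomposition and criterion, and the thresholds are new.

## 4. Consequences for Fairness Evaluation

In this section all variables are scalar. The bandwidth is Silverman's unless stated otherwise.

### 4.1. Fair and Nearly Fair Predictors

An exactly fair predictor is recognized as such. Let $U$ and $V$ be independent with finite variances. Lemma A.1 bounds $\mathbf E A_{11}$ by a constant times $\sum_c\min(\mu(c),1/n)$, where $c$ runs over a partition into intervals of length $h$. Splitting the sum at distance $R=(nh)^{1/3}$ from the origin gives
$$\mathbf E A_{11}\lesssim \frac R{nh}+\frac1{R^2}\lesssim(nh)^{-2/3}.$$
Hence $\mathbf E D_n=n\,\mathbf E A_{11}\,\mathbf E B_{11}\lesssim n^{-1/9}$, and both estimates tend to 0 by Corollary 2.2.1.

This conclusion is unstable. Fix $\rho\in(2/3,1)$ and $\epsilon\in(0,1)$. With probability $1-\epsilon$ draw two independent standard Gaussians, and otherwise draw a standard Gaussian pair with correlation $\rho$. The marginals are standard Gaussian, and $r-1$ is $\epsilon$ times that of the correlated pair. So
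$$\mathrm{HGR}=\epsilon\rho,\qquad \chi^2=\frac{\epsilon^2\rho^2}{1-\rho^2}.$$
However, (6) gives $n\pi(E_\delta)\gtrsim\epsilon\Gamma_n\to\infty$. By Lemma 2.4 and Theorem 2.3, $\widehat{\mathrm{HGR}}\to1$ and $\hat\chi^2\to\infty$. A predictor with true HGR equal to $0.01$ can thus be ranked, in the limit, as less fair than a Gaussian one with HGR equal to $0.6$. The corrected estimates of Section 2.2 rank them correctly.

### 4.2. Loss of Invariance

HGR depends only on the copula, but the limit of its estimate also depends on the marginals.

**Proposition 4.1.** *Let $(U,V)$ have a Gaussian copula with parameter $\rho\in[0,1)$ and Student marginals with $d>2$ degrees of freedom, so that $\mathrm{HGR}=\rho$. Let $h\asymp n^{-\alpha}$ and put $\rho_d=2(1-\alpha)\frac d{d+1}-1$. Both plug-in estimates are consistent if $\rho<\rho_d$. If $\rho>\rho_d$, then $\widehat{\mathrm{HGR}}\to1$ and $\hat\chi^2\to\infty$.*

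*Proof.* Put $\beta=d/(d+1)$. Then
$$\mathbf E[1/\ell_U(U)]\le\int\min\big(p,(nh)^{-1}\big)\lesssim(nh)^{-\beta}.$$
Gaussian hypercontractivity (Nelson, 1973) gives $\mathbf E[f(U)g(V)]\le\|f\|_{1+\rho}\|g\|_{1+\rho}$ for $f,g\ge0$. Since $1/\ell_U$ and $1/\ell_V$ are at most 1, we obtain $\Delta_n\lesssim n(nh)^{-2\beta/(1+\rho)}$.

Conversely, $E_\delta$ contains an upper quadrant whose two sides each have marginal probability $\asymp(nh)^{-\beta}$. For a standard Gaussian pair $(X,X')$ with correlation $\rho$, integration over $[s,s+1]^2$ gives
$$\mathbb P(X\ge s,\ X'\ge s)\ge\mathbb P(X\ge s)^{2/(1+\rho)+o(1)}\qquad(s\to\infty).$$
Thus $4\Delta_n\ge n\pi(E_\delta)\ge n(nh)^{-2\beta/(1+\rho)+o(1)}$ for $\delta\le1$. The exponent of $n$ changes sign at $\rho_d$, and we conclude by Theorem 2.3 and Lemma 2.4. $\square$

With three degrees of freedom, Silverman's threshold drops from $2/3$ to $1/4$. For these marginals and $\rho\ge1/2$, no exponent $\alpha\in(0,1/2)$ restores consistency.

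### 4.3. Equalized Odds

Mary et al. evaluate equalized odds by the supremum over $y$ of the HGR conditional on the outcome $Y=y$. Computed exactly over the range of the data, its plug-in estimate fails even for a fair predictor.

**Proposition 4.2.** *Let $(U,V,Y)$ be a nondegenerate Gaussian vector in $\mathbb R^3$, possibly with $U$ and $V$ independent given $Y$. Let $\hat\pi$ be its Gaussian KDE with $h\asymp n^{-1/7}$. Then*
$$\sup_{\min_iY_i\le y\le\max_iY_i}\mathrm{HGR}\big(\hat\pi(\cdot,\cdot\mid y)\big)\to1.$$

*Proof.* Let $Y_i>Y_j>Y_l$ be the three largest outcomes. Put $y=(Y_i+Y_j)/2$ and $g=Y_j-Y_l$. The spacing $g\sqrt{2\log n}$ converges in law to an exponential variable (Leadbetter et al., 1983, Chapter 2), so $ne^{-g^2/(2h^2)}\to0$.

In the mixture $\hat\pi(\cdot,\cdot\mid y)$, observations $i$ and $j$ have equal weights. Every other weight is at most $e^{-g^2/(2h^2)}$ times theirs. The mixture is therefore within $o_P(1)$, in total variation, of the equal mixture of the kernels centered at $(U_i,V_i)$ and $(U_j,V_j)$.

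Given all the outcomes, $U_i-U_j$ and $V_i-V_j$ are Gaussian with fixed positive variances. Hence $|U_i-U_j|/h$ and $|V_i-V_j|/h$ tend to infinity. Under the mixture, the indicators of "$u$ is closer to $U_i$ than to $U_j$" and "$v$ is closer to $V_i$ than to $V_j$" then have correlation tending to 1. $\square$

## 5. Conclusion

The asymptotic error of the kernel estimate of $\chi^2$ is the observable sum $D_n$, which also bounds the upward error of the squared HGR estimate. For bivariate Gaussian data with Silverman's bandwidth, this sum vanishes exactly when $|\rho|\le2/3$. Removing it gives a universally consistent estimate of $\chi^2$. Down-weighting its large terms gives a consistent estimate of HGR whenever $\chi^2$ is finite.

These results concern the evaluation of a fixed predictor on a growing sample. They make no claim about training with small batches. The divergence is also slow: at $\rho=0.9$, $\hat\chi^2$ grows roughly like $n^{0.12}/\log n$. We leave open an exact consistency criterion for $\widehat{\mathrm{HGR}}$ under general laws, and rates of convergence for the corrected estimates.

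## A. Two Distribution-Free Lemmas

Partition $\mathbb R^k$ into a grid of cubes of side $h$, and let $c(x)$ be the cube containing $x$.

**Lemma A.1.** *There is a constant $C$, depending only on $k$, such that*
$$\mathbf E[A_{11}^2\mid U_1,V_1]^{1/2}\le\frac C{1+n\mu(c(U_1))}.$$
*Moreover $A_{11}=O_P(1/(nh^k))$. The analogous statements hold for $B_{11}$.*

*Proof.* Let $J$ be the set of indices $j$ with $U_j\in c(U_1)$, and let $N=|J|\ge1$. Convexity gives $1/S\le N^{-2}\sum_{j\in J}1/K_{U_j}$. For $x,x'$ in the same cube,
$$\int K_x^2/K_{x'}=e^{|x-x'|^2/h^2}\le e^k.$$
Therefore $A_{11}\le e^k/N$.

Given $(U_1,V_1)$, the variable $N-1$ is binomial with parameters $n-1$ and $\lambda=\mu(c(U_1))$. Hence
$$\mathbf E\,N^{-2}\le2\,\mathbf E\frac1{N(N+1)}\le\frac2{n(n+1)\lambda^2}.$$
Together with $N\ge1$, this proves the first claim.

For $h\le1$, at most $((2R+2)/h)^k$ cubes meet $[-R,R]^k$. Thus
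$$\mathbb P\big(\mu(c(U))\le\delta h^k\big)\le\mathbb P\big(U\notin[-R,R]^k\big)+\delta(2R+2)^k.$$
Taking $R$ large and then $\delta$ small proves the second claim. $\square$

**Lemma A.2.** *Let $\omega_i\in[0,1]$ be any random weights with $n^{-1}\sum_i(1-\omega_i)\to0$, and let $M=\sum_i\omega_i\hat Q_i$. Then $\mathbb P(\|M\|^2>c)\to1$ for every $c<1+\chi^2$. If $\chi^2<\infty$, then $\sigma_j(M)\ge\sigma_j-o_P(1)$ for every $j$.*

*Proof.* Let $f$ be bounded and Lipschitz on $\mathbb R^{2k}$, and put $F=f\sqrt{\hat\pi_U\hat\pi_V}$. By the law of large numbers and $h\to0$,
$$\langle M,F\rangle=\frac1n\sum_i\omega_if(U_i,V_i)+O(h)\to\int f\,d\pi,\qquad \|F\|^2\to\int f^2\,d\mu\,d\nu.$$
Since $\|M\|^2\ge2\langle M,F\rangle-\|F\|^2$, the first claim follows from the identity
$$\sup_f\Big(2\int f\,d\pi-\int f^2\,d\mu\,d\nu\Big)=1+\chi^2.$$
When $\chi^2<\infty$, the identity holds because bounded Lipschitz functions are dense in $L^2(\mu\otimes\nu)$. Conversely, a finite supremum makes $f\mapsto\int f\,d\pi$ continuous for the norm of that space. The Riesz theorem then gives $\chi^2<\infty$.

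For the second claim we may assume $\sigma_j>0$. Take orthonormal families $f_1,\dots,f_j$ in $L^2(\mu)$ and $g_1,\dots,g_j$ in $L^2(\nu)$ with $\mathbf E[f_a(U)g_b(V)]=\sigma_a\mathbf 1_{a=b}$. Replace them by bounded Lipschitz approximations. This changes the two Gram matrices and the cross-moment matrix by an arbitrarily small amount.

The Gram matrices of $(f_a\sqrt{\hat\pi_U})_a$ and $(g_b\sqrt{\hat\pi_V})_b$, and the matrix of $M$ between these two families, converge to those three matrices. The min-max characterization of $\sigma_j(M)$ concludes the proof. $\square$

## B. Proofs for Section 2.3

For a regular density $p$,
$$|\nabla\log\ell_U|\le C\,\frac{nh^kp}{1+nh^kp}\,(1+|\log p|)=O(\log n)$$
uniformly. Indeed, where $nh^kp\ge1$ we have $|\log p|=O(\log n)$, since $p$ is bounded. Elsewhere we use $s|\log s|\le1$ for $s=nh^kp\le1$.

So there is $\eta=O(h\log n)\to0$ such that, for all $x$ and $z$,
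$$e^{-\eta|z|}\le\frac{\ell_U(x+hz)}{\ell_U(x)}\le e^{\eta|z|}.\tag{7}$$
Averaging against the Gaussian kernel gives, uniformly in $x$ and $z$,
$$1+nh^kp_h(x+hz)\le(1+o(1))\,e^{\eta|z|}\,\ell_U(x).\tag{8}$$
The same bounds hold for $V$.

*Proof of Theorem 2.3.* The quantity $1+n\mu(c(x))$ is the average of $\ell_U$ over $c(x)$. By (7) it is at least $\ell_U(x)/2$ for large $n$. Lemma A.1 and the conditional Cauchy-Schwarz inequality then give $\mathbf E D_n\le C\Delta_n$. With Corollary 2.2.1, this proves consistency of both estimates when $\Delta_n\to0$, and also $\hat\chi^2=O_P(1+\Delta_n)$.

For the lower bound, let $G_i$ be the integral of $S$ over the ball of radius $h$ around $U_i$. Define $G_i'$ likewise from $T$ and $V_i$. The Cauchy-Schwarz inequality on these balls gives $A_{ii}\ge c/G_i$ and $B_{ii}\ge c/G_i'$, with $c>0$ depending only on $k$. By (8),
$$\mathbf E[G_i\mid U_i,V_i]\le C\ell_U(U_i),\qquad \mathbf E[G_i'\mid U_i,V_i]\le C\ell_V(V_i).$$
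Put $w_i=1/(\ell_U(U_i)\ell_V(V_i))$ and
$$\Sigma_0=\sum_iw_i,\qquad \Sigma_1=\sum_i\frac{w_iG_i}{\ell_U(U_i)},\qquad \Sigma_2=\sum_i\frac{w_iG_i'}{\ell_V(V_i)}.$$
Hölder's inequality with three equal exponents gives
$$D_n\ge c^2\sum_i\frac1{G_iG_i'}\ge\frac{c^2\,\Sigma_0^3}{\Sigma_1\Sigma_2}.\tag{9}$$
Both $\Sigma_1$ and $\Sigma_2$ have mean at most $C\Delta_n$. The $w_i$ are independent and lie in $[0,1]$, so $\Sigma_0$ has mean $\Delta_n$ and variance at most $\Delta_n$.

If $\Delta_n\to\infty$, then $\Sigma_0/\Delta_n\to1$, and (9) gives $\Delta_n/D_n=O_P(1)$. Hence $\hat\chi^2\asymp_P\Delta_n$.

Finally, suppose that $\Delta_n\ge\delta>0$ along a subsequence. The Paley-Zygmund inequality gives
$$\mathbb P(\Sigma_0\ge\Delta_n/2)\ge\kappa,\qquad \kappa=\frac\delta{4(1+\delta)}.$$
By Markov's inequality, $\Sigma_1$ and $\Sigma_2$ are both at most $4C\Delta_n/\kappa$ outside an event of probability at most $\kappa/2$. By (9), $D_n$ exceeds a fixed positive constant with probability at least $\kappa/2$ along the subsequence. Corollary 2.2.1 shows that $\hat\chi^2$ is not consistent. $\square$

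*Proof of Lemma 2.4.* We have $0\preceq A,B\preceq I$, and both matrices fix the vector $\mathbf 1$. By (1), $\widehat{\mathrm{HGR}}$ is the norm of $A^{1/2}B^{1/2}$ on $\mathbf 1^\perp$. Take $\xi=e_i-\mathbf 1/n$, so that $\xi\perp\mathbf 1$ and $|\xi|^2\ge1/2$. Since $(1-\sqrt\lambda)^2\le1-\lambda$ on $[0,1]$,
$$|\xi-A^{1/2}\xi|^2=|(I-A^{1/2})e_i|^2\le1-A_{ii},$$
and likewise for $B$. The triangle inequality gives, for every $i$,
$$\widehat{\mathrm{HGR}}\ge1-\sqrt{2(1-A_{ii})}-\sqrt{2(1-B_{ii})}.\tag{10}$$

Some observation lies in $E_\delta$ with probability at least $1-e^{-n\pi(E_\delta)}$. Condition on the first such index being $i$, and on $(U_i,V_i)=(x,y)$. The other observations remain independent, each with law $\pi$ or $\pi(\cdot\mid E_\delta^c)$. Since $\pi(E_\delta)\to0$, both laws are bounded by $2\pi$ for large $n$. Now
$$1-A_{ii}=\int\frac{K_x(S-K_x)}S\le\int\min(K_x,\,S-K_x).$$
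By concavity, the conditional mean of $1-A_{ii}$ is at most
$$\int\min\big(\varphi(z),\,2nh^kp_h(x+hz)\big)\,dz.$$
We have $\ell_U(x)\le1+\delta$. By (8) and dominated convergence, the last integral is at most $\int\min(\varphi,2\delta)+o(1)$, uniformly over $E_\delta$. The same bound holds for $1-B_{ii}$. Since $\int\min(\varphi,2\delta)\to0$ as $\delta\to0$, Markov's inequality and (10) prove the lemma. $\square$

## C. Normalized Data

Standardizing the data amounts to using the bandwidth $\hat s_lh$ in coordinate $l$, where $\hat s_l$ is the empirical standard deviation. Assume unit variances and a finite moment of order above 2. The Marcinkiewicz-Zygmund law of large numbers gives $\max_l|\hat s_l-1|\le n^{-c}$ with probability tending to 1, for some $c>0$. We work on this event and mark the modified quantities by primes. We claim that, uniformly in $i$ and $j$,
$$A_{ij}'=(1+o(1))A_{ij}+O(n^{-3}),\tag{11}$$
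and likewise for $B$.

Put $L=4\sqrt{\log n}$. Outside the ball $|u-U_i|\le Lh$, both $K_{U_i}$ and $K_{U_i}'$ have mass $O(n^{-3})$. This region therefore contributes $O(n^{-3})$ to $A_{ij}$ and to $A_{ij}'$.

Inside the ball, $S(u)\ge K_{U_i}(u)\gtrsim h^{-k}n^{-8}$. For each $j$ there are two cases. If $|u-U_j|\le2Lh$, then $K_{U_j}'(u)=(1+o(1))K_{U_j}(u)$. Otherwise both kernels are $O(h^{-k}n^{-31})$, which is $O(n^{-23})S(u)$. It follows that, on the ball,
$$K_{U_j}'/S'=(1+o(1))\,K_{U_j}/S+O(n^{-3}).$$
Integrating against $K_{U_i}'=(1+o(1))K_{U_i}$ proves (11).

The entries of $A$ and of $B$ each sum to $n$, so (11) gives
$$O_n'=(1+o(1))O_n+o(1),\qquad D_n'=(1+o(1))D_n+o(1).$$
It also gives $A_{11}'B_{11}'=o_P(\varepsilon_n)$, so the modified weights (2) satisfy the hypothesis of Lemma A.2. The proof of that lemma only requires the bandwidths to tend to zero. Inequality (10) holds for any bandwidths, and $A_{ii}'=A_{ii}+o(1)$, $B_{ii}'=B_{ii}+o(1)$ uniformly. The proof of Proposition 4.2 is unchanged when the bandwidths are $h(1+o_P(1))$.

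All our conclusions in probability therefore carry over to standardized data, with an additional $o(1)$ term in the bound of Lemma 2.4. $\square$
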